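# Hurst Exponents and Common Factors in Large Panels of Multivariate Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panels of log realized volatilities have been modeled by a multivariate fractional Brownian motion (mfBm) with component-wise Hurst exponents $H_j$. Such panels are also commonly thought to be driven by a few factors. We show that the two descriptions conflict, and we determine by how much. When correlations are bounded away from zero, the smallest possible number of factors, static or dynamic, is the least degree of a nonzero polynomial $p$ with $\sum_j p(H_j)^2<\infty$. A one-factor panel must be asymptotically unifractional and time-reversible. When the exponents fill an interval, the correlation matrix of $d$ assets has at least $(\kappa+o(1))\log d$ diverging eigenvalues, where $\kappa$ is an explicit ratio of elliptic integrals. For rough volatility observed over $n$ periods, the Bai–Ng criterion selects at least $(\kappa+o_{\mathbb P}(1))\log\min(d,n)$ factors. Both bounds are attained.

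## 1 Introduction

Risk management and portfolio choice call for volatility models that cover hundreds of assets at once. Two empirical regularities guide their construction. The first is roughness. Following Gatheral et al. (2018), log realized volatility is often described by a fractional Brownian motion (fBm) with Hurst exponent below $1/2$, and this exponent has been estimated asset by asset for thousands of stocks (Bennedsen et al., 2022; Mouti, 2026). The second is co-movement, which is usually attributed to one or a few common factors (Luciani and Veredas, 2015; Ding et al., 2025).

Bibinger, Yu and Zhang (2025), henceforth BYZ, capture roughness and co-movement with an mfBm. They show that the time-reversible model improves on univariate forecasts only when Hurst exponents differ and correlations are nonzero. They also ask whether two processes with very different persistence can be strongly correlated, and find that the restriction is mild for a pair. They then let the dimension grow in an equicorrelated panel in which all exponents but one coincide. This suggests a question about the panel as a whole:

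> **(Q)** Can a large number of processes have different Hurst exponents and still be driven by a few common factors?

In fixed dimension, Amblard et al. (2013) characterize the admissible parameters by a positive semi-definiteness condition and solve it explicitly for two components. Dugo et al. (2024) add mean reversion, and Zarhali et al. (2026) allow separate cross exponents. In the factor literature, Forni et al. (2015) observe that one shock passed through unit-specific autoregressive filters generates infinitely many static factors. Wen and Hurvich (2026) study dynamic factor models with long-memory filters, and Ammon et al. (2026) assign memory parameters to the factors. These factor models prescribe how the series are coupled. Question (Q) asks whether *any* admissible coupling has few factors, and we are not aware of an earlier treatment.

We give an exact answer. For every mfBm panel, the numbers of static and dynamic factors coincide and equal the dimension of an explicit Krylov space. Minimizing over panels with non-vanishing correlations gives a number that depends on the Hurst exponents alone. It is infinite whenever the exponents have infinitely many accumulation points. The static lower bound needs neither Gaussianity nor self-similarity, only that one-period and two-period increments have the same correlations.

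We then find the minimal rate at which factors appear as the panel grows. It is logarithmic, with a sharp constant. The same constant governs the number of factors selected from the correlation estimates of BYZ.

Section 2 sets up the model. Section 3 counts the factors, and Section 4 derives their growth rate. Section 5 gives a numerical illustration, and Section 6 concludes. All proofs are in the appendices. We write $A_d$ for the leading $d\times d$ block of an infinite matrix $A$, $\lambda_k$ for the $k$th largest eigenvalue, and $\circ$ for the entrywise product. The relation $A\preceq A'$ means that every block $A'_d-A_d$ is positive semi-definite. Positive constants $c,C$ may change from line to line and never depend on $d$, $n$ or $k$.

## 2 Model, Factor Structure and Properties

A *panel* is a sequence $B=(B^{(j)})_{j\ge1}$ of processes such that every finite subvector is an mfBm. We normalize $\operatorname{Var}B_1^{(j)}=1$ and assume $H_j\in[a,b]$, where $0<a<b<1$. Put $D=\operatorname{diag}(H_1,H_2,\dots)$ and
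$$\varsigma(x)=\sqrt{\Gamma(2x+1)\sin(\pi x)/(2\pi)},\qquad u_\omega(x)=\varsigma(x)\,\omega^{-x}\quad(\omega>0).$$

By Didier and Pipiras (2011, Theorem 3.1) and Amblard et al. (2013, Theorem 7 and Proposition 9), the covariance functions of panels are exactly those of the form
$$\mathbb E[B_sB_t^\top]=\int_{\mathbb R}(e^{is\omega}-1)(e^{-it\omega}-1)\,u_{|\omega|}(D)\,G^{\operatorname{sgn}\omega}\,u_{|\omega|}(D)\,\frac{d\omega}{|\omega|}.\tag{1}$$
Here $G^+=G$ and $G^-=\bar G$, and the *coherency matrix* $G$ is any Hermitian positive semi-definite matrix with unit diagonal. The panel is time-reversible if and only if $G$ is real.

Write $Q=\operatorname{Re}G$. The correlation matrix $R=(\rho_{ij})$ of the increments $X_t=B_t-B_{t-1}$ is
$$R=P\circ Q,\qquad P_{ij}=\rho_{\max}(H_i,H_j)=\frac{\varsigma(H_i)\varsigma(H_j)}{\varsigma((H_i+H_j)/2)^2}\le1.\tag{2}$$
The function $\rho_{\max}$ is the bivariate correlation bound discussed by BYZ. For $H_i+H_j\ne1$, the asymmetry parameters satisfy
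$$|\eta_{ij}|=P_{ij}\,\big|\operatorname{Im}G_{ij}\,\tan(\pi(H_i+H_j)/2)\big|.$$

Let $f$ be the spectral density matrix of $(X_t)_{t\in\mathbb Z}$, normalized by $R=\int_{-\pi}^\pi f$. By (1), both $R$ and $f(\theta)$, $\theta\in(0,\pi]$, have the form
$$A=\int u_\omega(D)\,G\,u_\omega(D)\,\nu_+(d\omega)+\int u_\omega(D)\,\bar G\,u_\omega(D)\,\nu_-(d\omega).\tag{3}$$
For $R$, we have $\nu_\pm(d\omega)=|e^{i\omega}-1|^2\,d\omega/\omega$ on $(0,\infty)$. For $f(\theta)$, the measure $\nu_\pm$ puts mass $|e^{i\theta}-1|^2/\omega$ at each positive $\omega\in\pm\theta+2\pi\mathbb Z$. By self-similarity, the unit sampling interval is no restriction.

The *number of factors* of an infinite positive semi-definite matrix $A$ is
$$r(A)=\#\{k:\lambda_k(A_d)\to\infty\text{ as }d\to\infty\}.$$
Thus $r(R)$ is the number of static factors of Chamberlain and Rothschild (1983). The number $r(f(\theta))$ counts the diverging dynamic eigenvalues of Forni and Lippi (2001) at frequency $\theta$.

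Factor loadings matter only up to square-summable changes. We therefore define
$$\mathcal V(A)=\{v\in\mathbb C^{\mathbb N}:vv^*\preceq CA\text{ for some }C\},$$
and call its image $\mathcal L(A)$ in $\mathbb C^{\mathbb N}/\ell^2$ the *loading space*. Lemma 1 shows that $r(A)=\dim\mathcal L(A)$.

Independent components have no factors, so we need an assumption that expresses co-movement. It suffices that one asset is correlated with all the others:

**(P)** $\quad\rho_0:=\inf_j|\rho_{1j}|>0$.

For any exponents and any $\gamma\in(0,1)$, the *benchmark panel*
$$G=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top,\qquad\text{that is,}\qquad\rho_{ij}=\gamma\,\rho_{\max}(H_i,H_j)\quad(i\ne j),\tag{4}$$
exists, is time-reversible, satisfies (P), and has $r(Q)=1$.

## 3 Number of Factors

### 3.1 Static and dynamic factors

Since $D$ is bounded, it acts on $\mathbb C^{\mathbb N}/\ell^2$. Define the Krylov space
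$$\mathcal K=\operatorname{span}\{D^kv:\ v\in\mathcal L(Q),\ k\ge0\},$$
in analogy with the controllable subspace of linear systems theory.

**Theorem 3.1.** *For every panel and every $\theta\in(0,\pi]$,*
$$r(R)=r(f(\theta))=\dim\mathcal K.$$
*If this number is finite, then $\mathcal L(R)=\mathcal L(f(\theta))=\mathcal K$.*

A finite-dimensional loading space must therefore be closed under multiplication by the Hurst exponents. To see what this implies, set
$$r^*=\min\Big\{\deg p:\ p\text{ a nonzero real polynomial},\ \sum_{j\ge1}p(H_j)^2<\infty\Big\},$$
with $\min\emptyset=\infty$.

**Theorem 3.2.** *Every panel satisfying (P) has at least $r^*$ static factors, and at least $r^*$ dynamic factors at every frequency $\theta\in(0,\pi]$. Both numbers equal $r^*$ if $r(Q)=1$. In particular, the minimum $r^*$ is attained by (4).*

This answers (Q), and three cases illustrate the answer.

1. If the exponents take $q$ values, each infinitely often, then $r^*=q$.
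2. If they have infinitely many accumulation points, then $r^*=\infty$, however short the interval $[a,b]$ is.
3. If $H_j=H+\delta j^{-\alpha}$ with $\delta,\alpha>0$, then $r^*=\lfloor1/(2\alpha)\rfloor+1$. Even convergent exponents can force many factors.

**Remark 3.1.** In the example of Forni et al. (2015), infinitely many static factors collapse to one dynamic factor. This cannot happen for a sampled mfBm. Sampling superimposes the frequencies $\theta+2\pi m$, and each of them loads on the assets through a different power $\omega^{-H_j}$.

### 3.2 Panels with one factor

The simplest one-factor model is equicorrelation. For $d\ge2$, let $\rho_d^*$ be the largest $\rho$ for which an mfBm with exponents $H_1,\dots,H_d$ and all correlations equal to $\rho$ exists. Let $\bar H$ be the mean of these exponents, and put $s_d^2=\sum_{j\le d}(H_j-\bar H)^2$.

**Proposition 3.1.** *There is a constant $C$, depending only on $a$ and $b$, such that*
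$$\frac{\log^2(2)}4\,s_d^2\ \le\ \frac1{\rho_d^*}-1\ \le\ C s_d^2.$$
*Moreover, as $\max_{j\le d}|H_j-H|\to0$ for a fixed $H\in(0,1)$, uniformly in $d$,*
$$\frac1{\rho_d^*}-1=(\mathcal I(H)+o(1))\,s_d^2,\qquad\mathcal I(H)=\frac{\pi^2}{4\sin^2(\pi H)}-\psi'(2H+1),$$
*where $\psi'$ is the trigamma function.*

What matters is the sum of squared deviations, rather than their average. With a fixed cross-sectional variance of the exponents, the feasible equicorrelation is of order $1/d$.

**Remark 3.2.** In Proposition 4.3 of BYZ, one component has exponent $H_1$ and the other $d-1$ have exponent $H$. A Schur complement in $Q$ shows that this model exists if and only if
$$(d-1)\rho^2\le\rho_{\max}^2(H_1,H)\,\big(1+(d-2)\rho\big).$$
The limit $d\to\infty$ thus requires $\rho\le\rho_{\max}^2$. The reflection formula gives $\rho_{\max}(x,\frac12-x)=4\sqrt{x(\frac12-x)}$, so $\rho_{\max}(0.1,0.4)=0.8$ exactly. The illustration in BYZ uses these exponents with $\rho=0.8$, and corresponds to an mfBm only for $d\le2$. Any $\rho\in(0,0.64]$ is admissible in all dimensions.

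A single factor also restricts the asymmetry parameters.

**Proposition 3.2.** *Assume (P) and $r(R)=1$. Then $\sum_j(H_j-H)^2<\infty$ for some $H$, and*
$$\frac1{d^2}\sum_{i,j\le d}(\operatorname{Im}G_{ij})^2=O(1/d).$$
*If $b<1/2$, the same bound holds with $\eta_{ij}$ in place of $\operatorname{Im}G_{ij}$.*

### 3.3 Does the obstruction depend on the mfBm?

Let $Y=(Y^{(j)})_{j\ge1}$ be arbitrary square-integrable processes. Suppose that $Y_1-Y_0$ and $Y_2-Y_1$ have the same covariance matrix $R$, with unit diagonal. Define $H_j$ by
$$\operatorname{Var}(Y^{(j)}_2-Y^{(j)}_0)=4^{H_j},$$
which is the population version of the Hurst estimator of BYZ, and assume $H_j\in[a,b]$. Let $R'$ be the correlation matrix of $Y_2-Y_0$.

**Proposition 3.3.** *(i) If $R$ satisfies (P) and $R\preceq C(I+R')$, for example if $R'=R$, then $r(R)\ge r^*$.*

*(ii) The condition on $R'$ cannot be dropped. For any exponents in $[a,b]$, there are fBms with these exponents and jointly stationary increments whose unit increments are equicorrelated with some $\rho>0$.*

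The obstruction thus comes from correlations that do not depend on the horizon, and two horizons suffice to produce it.

## 4 Growth of the Number of Factors

### 4.1 Population eigenvalues

We now let the exponents fill the interval $[a,b]$:

**(H)** For some $c_0>0$ and all large $d$, every interval $J\subset[a,b]$ of length $|J|\ge(\log d)^{-3}$ contains at least $c_0d|J|$ of the exponents $H_1,\dots,H_d$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, (H) holds almost surely for i.i.d. exponents whose density is bounded below on $[a,b]$.

Let $\mathsf K(\xi)=\int_0^{\pi/2}(1-\xi^2\sin^2t)^{-1/2}dt$, and define
$$\kappa(\xi)=\frac{\mathsf K(\xi)}{\pi\,\mathsf K(\sqrt{1-\xi^2})},\qquad\kappa=\kappa\Big(\frac{\sin(\pi(b-a)/2)}{\sin(\pi(b+a)/2)}\Big).\tag{5}$$

**Theorem 4.1.** *Assume (P) and (H), and fix $\epsilon\in(0,1)$ and $L>0$. For all large $d$ and $1\le k\le L\log d$,*
$$\lambda_k(R_d)\ge c\,d\,e^{-(1+\epsilon)k/\kappa}.$$
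*If $r(Q)=1$, then also*
$$\lambda_k(R_d)\le C\big(1+d\,e^{-(1-\epsilon)k/\kappa}\big).$$
*Consequently, if $\tau_d\to\infty$ and $\tau_d=o(d)$, then*
$$\#\{k:\lambda_k(R_d)>\tau_d\}\ \ge\ (\kappa+o(1))\log(d/\tau_d),$$
*with equality if $r(Q)=1$. For each fixed $\theta\in(0,\pi]$, all these statements hold for $f(\theta)$, with $\kappa$ replaced by $\kappa((b-a)/(b+a))$.*

**Remark 4.1.** For every fixed $k$, the eigenvalue $\lambda_k(R_d)$ is of order $d$, so the additional factors are strong factors. The constant $\kappa$ depends only on the range of the exponents. It does not depend on their distribution within that range or on the level $\rho_0$ of the correlations.

### 4.2 Estimated number of factors

Suppose that $n$ consecutive increments of the first $d$ components are observed. Put $\hat\Sigma=n^{-1}\sum_{t=1}^nX_tX_t^\top$, and let $\hat R$ have entries $\hat\Sigma_{ij}/(\hat\Sigma_{ii}\hat\Sigma_{jj})^{1/2}$. These are the correlation estimators of BYZ.

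For standardized data, the principal component criterion of Bai and Ng (2002) minimizes $d^{-1}\sum_{i>k}\lambda_i(\hat R)+kg$ over $k$, where $g=g(d,n)$ is a penalty. With no cap on $k$, the smallest minimizer is
$$\hat r=\#\{k:\lambda_k(\hat R)>dg\}.$$

**Theorem 4.2.** *Assume (P), (H) and $b\le1/2$. Let $d,n\to\infty$ with $\log d=o(n)$, $g\to0$ and $g\min(d,n)\to\infty$. Then*
$$\hat r\ \ge\ (\kappa+o_{\mathbb P}(1))\log(1/g),$$
*with equality if $r(Q)=1$.*

**Remark 4.2.** The conditions on $g$ are those under which Bai and Ng prove consistency, and their standard penalties satisfy $\log(1/g)\sim\log\min(d,n)$. The spurious factors of Onatski and Wang (2021) arise from non-stationary data. Here the data are stationary, and the selected factors are present in the population.

## 5 Numerical Illustration

BYZ report estimates for the Dow Jones 30 stocks, with correlations typically near $0.35$. Their Hurst estimates range from $0.14$ to $0.26$, with mean $0.205$ and $s_{30}^2\approx0.021$. We treat these as true values and use the leading terms of our formulas, so the following numbers are only indicative.

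Since $\mathcal I(0.205)\approx5.8$, Proposition 3.1 gives $\rho_d^*\approx1/(1+0.004\,d)$ for a panel with the same variance of exponents. For 30 stocks the bound is about $0.89$ and does not bind. An equicorrelation of $0.35$ becomes infeasible at roughly 460 stocks.

Formula (5) gives $\kappa\approx0.20$ for $[a,b]=[0.14,0.26]$ and $\kappa\approx0.29$ for $[0.1,0.4]$. In the first case, one more factor appears each time $\min(d,n)$ grows by a factor of $e^{1/\kappa}\approx150$. Heterogeneous exponents thus rule out any fixed number of factors, while a small number remains a good approximation at realistic sizes.

## 6 Conclusion

Different Hurst exponents impose a mild restriction on a pair of assets and a structural restriction on a panel. We have determined the exact minimal number of factors and its growth rate, in the population and in samples. For modeling, the results suggest placing the factor structure on the coherency matrix, as in (4). That model exists for all exponents and all dimensions, and it attains each of our lower bounds on the number of factors.

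Three questions remain open: (1) the analogue of Theorem 4.2 for $b>1/2$; (2) the second-order term in Theorem 4.1; and (3) a test of the invariance of the loading space, which would provide a specification test for the mfBm in large panels.

## Appendix A: Proof of Theoretical Results

### A.1 Two lemmas on loading spaces

The space $\mathcal V(A)$ is the reproducing kernel Hilbert space of the kernel $A$ on $\mathbb N$. In particular, $\mathcal V(I)=\ell^2$ and $\mathcal V(vv^*)=\mathbb Cv$. We use two results of Aronszajn (1950):
$$\mathcal V(A+A')=\mathcal V(A)+\mathcal V(A'),\qquad\mathcal V(A)\subset\mathcal V(A')\iff A\preceq CA'\text{ for some }C.\tag{6}$$
The first lemma restates the approximate factor structure of Chamberlain and Rothschild (1983) in these terms.

**Lemma 1.** *We have $r(A)=\dim\mathcal L(A)$. If the classes of the finitely many columns of $V$ span a space containing $\mathcal L(A)$, then $A\preceq C(I+VV^*)$.*

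*Proof.* In the second statement, $\mathcal V(A)\subset\mathcal V(I+VV^*)$, so (6) applies. Taking the columns of $V$ to represent a basis shows that $r(A)\le\dim\mathcal L(A)$.

Conversely, let $V$ have $k$ columns in $\mathcal V(A)$ that are independent modulo $\ell^2$, and let $V_d$ consist of its first $d$ rows. The continuous functions $\alpha\mapsto\|V_d\alpha\|^2$ increase to infinity at every point of the unit sphere of $\mathbb C^k$. By compactness, they do so uniformly. Since $VV^*\preceq CA$, we get $\lambda_k(A_d)\ge c\,\lambda_k(V_d^*V_d)\to\infty$. ∎

For $v\in\mathbb C^{\mathbb N}$, let $\mathcal K_v$ be the span of $v,Dv,D^2v,\dots$ modulo $\ell^2$. Its dimension $m(v)$ is the least degree of a nonzero polynomial $p$ with $p(D)v\in\ell^2$. A minimal $p$ has all its roots in $[a,b]$, because any other linear factor is bounded away from zero on $[a,b]$ and can be cancelled.

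**Lemma 2.** *(i) Let $h$ be real-analytic on $[a,b]$, with $N<\infty$ zeros there, counted with multiplicity. If $h(D)v\in\ell^2$, then $m(v)\le N$.*

*(ii) Let $m=m(v)<\infty$. For every real $h\in C^m[a,b]$,*
$$h(D)v=\sum_{k<m}\alpha_kD^kv+w,\qquad\sum_{k<m}|\alpha_k|+\|w\|_{\ell^2}\le C\|h\|_{C^m},$$
*where $C$ does not depend on $h$.*

*Proof.* For (i), write $h$ as a polynomial of degree $N$ times a continuous function without zeros.

For (ii), let $x_1,\dots,x_m$ be the roots of the monic minimal polynomial $p$. Newton's interpolation formula reads
$$h(x)=\sum_{k<m}h[x_1,\dots,x_{k+1}]\prod_{i\le k}(x-x_i)+h[x_1,\dots,x_m,x]\,p(x).$$
All the divided differences are bounded by $\|h\|_{C^m}$, and $p(D)v\in\ell^2$. ∎

### A.2 Proof of Theorem 3.1

Let $A$ be $R$ or $f(\theta)$, written in the form (3).

*Step 1: lower bound.* Since $2Q=G+\bar G$, (6) shows that $\mathcal K$ is spanned by the spaces $\mathcal K_v$ with $v\in\mathcal V(G)\cup\mathcal V(\bar G)$. Take $v\in\mathcal V(G)$. The case $v\in\mathcal V(\bar G)$ is the same, with $\nu_-$ in place of $\nu_+$.

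Fix a positive integer $k\le m(v)$. Choose disjoint compact intervals $J_1<\dots<J_k$ in $(0,\infty)$ of positive $\nu_+$-measure, and put $h_i=\int_{J_i}u_\omega\,\nu_+(d\omega)$. For finitely supported $w$, the Cauchy–Schwarz inequality and $vv^*\preceq CG$ give
$$|w^*h_i(D)v|^2\le\nu_+(J_i)\int|w^*u_\omega(D)v|^2\,\nu_+(d\omega)\le C\,w^*Aw.$$
Hence $h_i(D)v\in\mathcal V(A)$.

We claim that these $k$ vectors are independent modulo $\ell^2$. Suppose that $\sum_i\alpha_ih_i(D)v\in\ell^2$ with $\alpha\ne0$. After multiplying by a scalar, we may assume $\operatorname{Re}\alpha\neq0$. The function $h=\sum_i(\operatorname{Re}\alpha_i)h_i$ satisfies $|h|\le|\sum_i\alpha_ih_i|$, so $h(D)v\in\ell^2$.

With $t=\log\omega$, we have $h(x)/\varsigma(x)=\int e^{-xt}\sigma(dt)$, where $\sigma$ is a nonzero, compactly supported signed measure with at most $k-1$ sign changes. By Laguerre's rule of signs, this function has at most $k-1$ real zeros, counted with multiplicity. Indeed, there are no zeros if $\sigma$ has one sign. Otherwise, take $t_0$ in a gap where the sign changes. Multiplying by $e^{xt_0}$ and differentiating removes that sign change, and Rolle's theorem completes the induction. Lemma 2(i) now gives $m(v)\le k-1$, a contradiction.

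If $m(v)=\infty$ for some such $v$, then $\mathcal K$ and $\mathcal L(A)$ are both infinite-dimensional. Otherwise, take $k=m(v)$. By Lemma 2(ii), the independent classes of the $h_i(D)v$ lie in $\mathcal K_v$, so they span it. Thus $\mathcal K_v\subset\mathcal L(A)$ for every such $v$, and $\mathcal K\subset\mathcal L(A)$.

*Step 2: upper bound.* Suppose that $\dim\mathcal K=r<\infty$, and let the columns of $V$ represent a basis of $\mathcal K$. By Lemma 1,
$$G,\ \bar G\preceq2Q\preceq C(I+VV^*).$$
Each column $v$ of $V$ has $\mathcal K_v\subset\mathcal K$. Lemma 2(ii) therefore gives $u_\omega(D)V=VM_\omega+W_\omega$, where $M_\omega$ is an $r\times r$ matrix and
$$\|M_\omega\|+\|W_\omega\|\le C\beta(\omega),\qquad\beta(\omega)=(1+|\log\omega|)^r(\omega^{-a}+\omega^{-b}).$$
It follows that
$$u_\omega(D)(I+VV^*)u_\omega(D)\preceq C\beta(\omega)^2(I+VV^*).$$
Since $0<a<b<1$, we have $\int\beta^2d\nu_\pm<\infty$. Hence $A\preceq C(I+VV^*)$ by (3), and $\mathcal L(A)\subset\mathcal K$. Lemma 1 completes the proof. ∎

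### A.3 Proof of Theorem 3.2

Let $v$ be the first column of $Q$. The Cauchy–Schwarz inequality, (2) and (P) give
$$vv^\top\preceq Q,\qquad\rho_0\le|v_j|\le1.\tag{7}$$
Thus $m(v)=r^*$ and $\mathcal K_v\subset\mathcal K$. If $r(Q)=1$, the nonzero class of $v$ spans $\mathcal L(Q)$, so $\mathcal K=\mathcal K_v$. The claims follow from Theorem 3.1. ∎

For later use, note that if $r(Q)=1$, Lemma 1 also gives
$$G,\ \bar G\preceq2Q\preceq C(I+vv^\top).\tag{8}$$

### A.4 Proof of Theorem 4.1

We reduce the problem to Cauchy matrices. The geometric decay of their eigenvalues is classical; see Beckermann and Townsend (2017). We need two-sided bounds that are uniform up to $k\asymp\log d$. We obtain them by conformal mapping, an approach that goes back to Erokhin (1968).

Let $z:[a,b]\to(0,\infty)$ be smooth with $z'>0$, and put
$$T_d=\Big(\frac1{z(H_i)+z(H_j)}\Big)_{i,j\le d},\qquad\xi=\frac{z(b)-z(a)}{z(b)+z(a)},\qquad\kappa_z=\kappa(\xi).$$

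**Lemma 3.** *For $k\le d$, we have $\lambda_k(T_d)\le Cde^{-(1-\epsilon)k/\kappa_z}$. Under (H), for large $d$ and $k\le L\log d$, we have $\lambda_k(T_d)\ge cdk^{-2}e^{-k/\kappa_z}$.*

*Proof.* Let $\mathbb H$ be the right half-plane and $E=[z(a),z(b)]$. The map $\zeta\mapsto(\zeta-z(a))/(\zeta+z(a))$ sends $\mathbb H\setminus E$ to the unit disc slit along $[0,\xi]$. This Grötzsch ring is conformally equivalent to the annulus $1<|w|<\varrho$ with $\log\varrho=1/(2\kappa(\xi))$, and $\varrho$ is strictly decreasing in $\xi$ (Lehto and Virtanen, 1973, Chapter II).

Let $\mathcal E_\varrho$ be the open ellipse with foci $\pm1$ and semi-axis sum $\varrho$. By the Joukowski map, $\mathcal E_\varrho\setminus[-1,1]$ is equivalent to the same annulus. Consider the Riemann map of $\mathcal E_\varrho$ onto the disc that sends $-1$ to $0$ with positive derivative. By symmetry, it takes $[-1,1]$ to a segment $[0,\xi']$, and equality of the moduli forces $\xi'=\xi$. Hence there is a conformal map $\Psi:\mathbb H\to\mathcal E_\varrho$ with $\Psi(E)=[-1,1]$.

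The Hardy space of $\mathbb H$, with $\|F\|^2=\sup_{x>0}(2\pi)^{-1}\int|F(x+iy)|^2dy$, has reproducing kernel $1/(\zeta+\bar\zeta')$. The eigenvalues of $T_d$ are therefore the squared singular values of the evaluation map $\mathcal T:F\mapsto(F(z(H_j)))_{j\le d}$.

For the upper bound, put $\varrho_1=\varrho^{1-\epsilon}$. Since $|F(\zeta)|\le\|F\|/\sqrt{2\operatorname{Re}\zeta}$, the function $F\circ\Psi^{-1}$ is bounded by $C\|F\|$ on $\mathcal E_{\varrho_1}$. The first $k-1$ terms of its Chebyshev series thus approximate it on $[-1,1]$ to within $C\varrho_1^{-k}\|F\|$. So $\mathcal T$ is within $C\sqrt d\,\varrho_1^{-k}$ of an operator of rank less than $k$, which proves the bound.

For the lower bound, consider the $k$-dimensional space of functions $F(\zeta)=q(\Psi(\zeta))/(1+\zeta)$, where $q$ is a polynomial of degree less than $k$. Normalize $\max_{[-1,1]}|q|=1$. Bernstein's inequality gives $|q|\le\varrho^k$ on $\mathcal E_\varrho$, so $\|F\|\le\varrho^k$.

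Markov's inequality gives $|q'|\le k^2$ on $[-1,1]$, so $|q|\ge1/2$ on a subinterval of length $1/(2k^2)$. Its preimage under $\Psi\circ z$ is an interval of length at least $c/k^2$, which exceeds $(\log d)^{-3}$ for large $d$. By (H), $\|\mathcal TF\|^2\ge cd/k^2$. The max–min principle yields $\lambda_k(T_d)\ge cdk^{-2}\varrho^{-2k}$. ∎

**Lemma 4.** *Let $A_d=T'_d+(h(H_i+H_j))_{i,j\le d}$, where $h$ is entire and real on $\mathbb R$. Suppose that $T_d'$ is symmetric, with eigenvalues within constant factors of those of $T_d$. Then*
$$cde^{-(1+\epsilon)k/\kappa_z}\le\lambda_k(A_d)\le Cde^{-(1-\epsilon)k/\kappa_z}.$$
*The upper bound holds for all $k\le d$. The lower bound holds under (H), for large $d$ and $k\le L\log d$.*

*Proof.* Fix $M=1+(1+2/\epsilon)/\kappa_z$. The Taylor polynomial of $h$ with $m$ terms has error at most $Ce^{-Mm}$ on $[0,2]$. Evaluated at $H_i+H_j$, it gives a symmetric matrix of rank at most $m$, whose columns are combinations of the vectors $(H_i^l)_i$ with $l<m$. Weyl's inequalities give
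$$\lambda_{k+m}(T_d')-Cde^{-Mm}\le\lambda_k(A_d)\le\lambda_{k-m}(T'_d)+Cde^{-Mm}.$$

For the upper bound, take $m=\lfloor\epsilon k/2\rfloor$ and apply Lemma 3 with $\epsilon/2$.

For the lower bound, take $m=\lceil\epsilon k/2\rceil+m_0$. Then $k+m\le(1+2/\epsilon)m$, so $e^{-Mm}\le e^{-m}e^{-(k+m)/\kappa_z}$. For a large fixed $m_0$, the error term is therefore at most half of the bound
$$\lambda_{k+m}(T'_d)\ge cd(k+m)^{-2}e^{-(k+m)/\kappa_z}$$
from Lemma 3. This proves the claim. ∎

We now prove the theorem. Multiplying a positive semi-definite matrix on both sides by a bounded diagonal matrix with bounded inverse changes its eigenvalues only by bounded factors. We use this fact without further mention.

*Static factors.* With $y=H_i+H_j$,
$$P_{ij}=4\varsigma(H_i)\varsigma(H_j)\int_0^\infty(1-\cos\omega)\,\omega^{-y-1}d\omega.$$
Write $1-\cos\omega=w_0(\omega)-\mathbf 1_{\{\omega>1\}}\cos\omega$. The weight $w_0$ lies between two positive multiples of $\omega^2/(1+\omega^2)$, and
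$$\int_0^\infty\frac{\omega^{1-y}}{1+\omega^2}\,d\omega=\frac{\pi}{2\sin(\pi y/2)}=\frac{\pi/2}{\cos\frac{\pi H_i}2\cos\frac{\pi H_j}2\,\big(\tan\frac{\pi H_i}2+\tan\frac{\pi H_j}2\big)}.$$
Inequalities between weights imply the corresponding matrix inequalities, because $(\omega^{-H_i-H_j})_{i,j}\succeq0$. Hence the matrix generated by $w_0$ has eigenvalues comparable to those of $T_d$ with $z(x)=\tan(\pi x/2)$. For this choice, $\kappa_z=\kappa$.

The remaining term $\int_1^\infty\omega^{-y-1}\cos\omega\,d\omega$ extends to an entire function of $y$. Indeed, rotating the contour gives
$$\int_1^\infty e^{\pm i\omega}\omega^{-y-1}d\omega=\pm ie^{\pm i}\int_0^\infty e^{-t}(1\pm it)^{-y-1}dt.$$
So the bounds of Lemma 4 hold for $\lambda_k(P_d)$.

By (2), (7) and the Schur product theorem, $R\succeq P\circ vv^\top$. Thus $\lambda_k(R_d)\ge\rho_0^2\lambda_k(P_d)$. If $r(Q)=1$, then (8) gives $R\preceq C(I+P\circ vv^\top)$, and so $\lambda_k(R_d)\le C(1+\lambda_k(P_d))$.

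For the count, apply the lower bound at $k=\lfloor(1-\epsilon)\kappa\log(d/\tau_d)\rfloor$ and the upper bound at $k=\lceil(1+3\epsilon)\kappa\log(d/\tau_d)\rceil$. Since $\epsilon\le1/3$ can be arbitrarily small, the claim follows.

*Dynamic factors.* By (3), $f(\theta)=F_+\circ G+F_-\circ\bar G$, with positive semi-definite matrices
$$(F_\pm)_{ij}=|e^{i\theta}-1|^2\varsigma(H_i)\varsigma(H_j)(2\pi)^{-y-1}\zeta(1+y,\alpha_\pm).$$
Here $\zeta$ is the Hurwitz zeta function, $\alpha_+=\theta/(2\pi)$ and $\alpha_-=1-\alpha_+$. The function $\zeta(1+y,\alpha)-1/y$ is entire. Hence the bounds of Lemma 4, with $z(x)=x$, hold for $F_+$ and for $F_++F_-$.

The first column $\tilde v$ of $G$ satisfies $\tilde v\tilde v^*\preceq G$ and $|\tilde v_j|\ge\rho_0$, so $f(\theta)\succeq F_+\circ\tilde v\tilde v^*$. If $r(Q)=1$, then $f(\theta)\preceq C(F_++F_-)\circ(I+vv^\top)$. The conclusions follow as in the static case. ∎

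### A.5 Proof of Theorem 4.2

Fix $\epsilon\in(0,1/3]$ and put $\ell=\log(1/g)$. Then $\ell\to\infty$, and eventually $\ell\le\log\min(d,n)$.

*Normalization.* For $H_j\le1/2$, the absolute autocovariances of $X^{(j)}$ sum to at most $2$. So the covariance matrix of $n$ consecutive increments has norm at most $2$, and $f_{jj}\le1/\pi$. In particular, $\|f_d(\theta)\|\le d/\pi$.

The variable $\hat\Sigma_{jj}^{1/2}$ has second moment one and is a $\sqrt{2/n}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb P(\hat\Sigma_{jj}\notin[1/2,2])\le2e^{-cn}$ for large $n$. Since $\log d=o(n)$, with probability tending to one,
$$\tfrac12\lambda_k(\hat\Sigma)\le\lambda_k(\hat R)\le2\lambda_k(\hat\Sigma)\qquad\text{for all }k.$$

*Lower bound.* Let $k=\lfloor(1-\epsilon)\kappa\ell\rfloor$. Theorem 4.1 gives $\lambda_k(R_d)\ge cdg^{1-\epsilon^2}$. Let $U_t\in\mathbb R^k$ consist of the first $k$ population principal components of $X_t$, scaled to unit variance. Their spectral densities $f^U_{ii}$ integrate to one and are bounded by
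$$M=\frac{d}{\pi\lambda_k(R_d)}\le Cg^{\epsilon^2-1}.$$
By Parseval's identity, their cross-covariances satisfy
$$\sum_h\gamma_{ij}(h)^2\le2\pi\int f^U_{ii}f^U_{jj}\le2\pi M.$$
Isserlis' formula and the Cauchy–Schwarz inequality then give
$$\mathbb E\Big\|\frac1n\sum_{t=1}^nU_tU_t^\top-I\Big\|_{\mathrm{HS}}^2\le\frac{4\pi k^2M}n\le\frac{C\ell^2g^{\epsilon^2}}{ng}\to0.$$
With probability tending to one, it follows that $\lambda_k(\hat\Sigma)\ge\lambda_k(R_d)/2>2dg$, and hence $\hat r\ge k$.

*Upper bound.* Assume $r(Q)=1$, and let $\mathbf X$ be the $d\times n$ data matrix. Let $\mathbf E$ and $\mathbf F$ be independent data matrices from the panels with $G=I$ and $G=\mathbf 1\mathbf 1^\top$, respectively. By (1) and (8), the covariance of $\mathbf X$ is dominated by $C$ times that of $\mathbf E+\operatorname{diag}(v)\mathbf F$.

If one centered Gaussian covariance dominates another, the larger vector has the law of the smaller one plus independent centered noise. By Jensen's inequality, it has the larger expectation under every seminorm. Thus, for any deterministic orthogonal projection $\Pi$,
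$$\mathbb E\|\Pi\mathbf X\|\le C\big(\mathbb E\|\mathbf E\|+\mathbb E\|\Pi\operatorname{diag}(v)\mathbf F\|_{\mathrm{HS}}\big).$$
A standard Gaussian $d\times n$ matrix has expected norm at most $\sqrt d+\sqrt n$ (Davidson and Szarek, 2001). The same comparison therefore gives $\mathbb E\|\mathbf E\|\le\sqrt2(\sqrt d+\sqrt n)$.

Take $k=\lceil(1+3\epsilon)\kappa\ell\rceil$, and let $\Pi$ remove the first $k$ eigenvectors of $(P\circ vv^\top)_d$. The upper bound on $\lambda_i(P_d)$ from Section A.4 gives
$$\mathbb E\|\Pi\operatorname{diag}(v)\mathbf F\|^2_{\mathrm{HS}}\le n\sum_{i>k}\lambda_i(P_d)\le Cnd\,g^{(1+3\epsilon)(1-\epsilon)}\le Cnd\,g^{1+\epsilon}.$$
Consequently,
$$\lambda_{k+1}(\hat\Sigma)\le n^{-1}\|\Pi\mathbf X\|^2=O_{\mathbb P}\big(1+d/n+dg^{1+\epsilon}\big)=o_{\mathbb P}(dg).$$
So $\hat r\le k$ with probability tending to one. Since $\epsilon$ is arbitrary, the theorem follows. ∎

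## Appendix B: Proof of Propositions

### B.1 Proof of Proposition 3.1

Put $N(x,y)=1/\rho_{\max}(x,y)$ and $N_d=(N(H_i,H_j))_{i,j\le d}$. By (2), the model exists if and only if $(1-\rho)I+\rho N_d\succeq0$. Since $N\ge1$ and $N(x,x)=1$, we have $\lambda_d(N_d)\le0$. Therefore
$$1/\rho_d^*-1=-\lambda_d(N_d).$$

For the lower bound, let $Z=2^D$. Self-similarity gives $ZRZ=\operatorname{Cov}(X_1+X_2)\preceq4R$. Test this inequality with the vector $w$ obtained by centering $(2^{H_j})_{j\le d}$. Since $\mathbf 1^\top w=0$ and $\mathbf 1^\top Zw=\|w\|^2$, we obtain
$$\rho\|w\|^4\le4(1-\rho)\|w\|^2.$$
Finally, $|2^x-2^y|\ge\log(2)|x-y|$ on $(0,1)$ implies $\|w\|^2\ge\log^2(2)s_d^2$.

For the upper bound, put $\delta_j=H_j-\bar H$ and $e_j=N(H_j,\bar H)$. The smooth function $N(x,y)-N(x,\bar H)N(\bar H,y)$ vanishes when $x=\bar H$ or $y=\bar H$. It therefore equals $(x-\bar H)(y-\bar H)\phi(x,y)$, where $\phi(x,y)$ is the average of its mixed partial derivative over the rectangle with corners $(\bar H,\bar H)$ and $(x,y)$. Hence
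$$N_d=ee^\top+\big(\delta_i\delta_j\,\phi(H_i,H_j)\big)_{i,j\le d}.$$
The last matrix has Hilbert–Schmidt norm at most $s_d^2\sup|\phi|$, which proves the upper bound.

As $\max_j|H_j-H|\to0$, the values $\phi(H_i,H_j)$ converge uniformly to $\partial_x\partial_y\log N(H,H)=-\mathcal I(H)$. This limit is negative, since $\psi'(2H+1)\le\pi^2/6$. Thus, in operator norm,
$$N_d=ee^\top-\mathcal I(H)\,\delta\delta^\top+o(s_d^2).$$
The function $N(\cdot,\bar H)$ has its minimum $1$ at $\bar H$, so $e_j=1+O(\delta_j^2)$. Together with $\sum_j\delta_j=0$, this gives
$$|e^\top\delta|/\|e\|\le Cs_d\max_j\delta_j^2.$$
The component of $\delta$ orthogonal to $e$ therefore has squared norm $(1+o(1))s_d^2$. Testing with this component, and using $ee^\top\succeq0$ for the reverse inequality, yields $-\lambda_d(N_d)=(\mathcal I(H)+o(1))s_d^2$. ∎

### B.2 Proof of Proposition 3.2

Theorem 3.2 gives $r^*=1$, which is the first claim. By Theorem 3.1 and (7), $r(Q)=1$, so (8) holds.

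Put $S=(I+vv^\top)_d$. Then $G_d=S^{1/2}MS^{1/2}$, with $M$ Hermitian and $\|M\|\le C$. The matrix $\operatorname{Im}M$ is real and antisymmetric, with norm at most $C$. Let $m_{ij}$ be its entries in a real orthonormal eigenbasis of $S$. The eigenvalues of $S$ are $t_1\le1+d$ and $t_2=\dots=t_d=1$. Since $m_{11}=0$,
$$\|\operatorname{Im}G_d\|_{\mathrm{HS}}^2=\sum_{i,j}t_it_jm_{ij}^2\le2(1+d)C^2+dC^2.$$
If $b<1/2$, then $|\eta_{ij}|\le\tan(\pi b)\,|\operatorname{Im}G_{ij}|$, which gives the last claim. ∎

### B.3 Proof of Proposition 3.3

(i) With $Z=2^D$, we have $ZR'Z=\operatorname{Cov}(Y_2-Y_0)\preceq4R$. The assumption then gives $ZRZ\preceq C(I+R)$. By (6), $Z\mathcal V(R)\subset\ell^2+\mathcal V(R)$, so $\mathcal L(R)$ is invariant under $Z$.

Suppose that $r(R)=r<\infty$. The first column $v$ of $R$ lies in $\mathcal V(R)$ and has $m(v)=r^*$ by (P). By Lemma 1, the vectors $v,Zv,\dots,Z^rv$ are dependent modulo $\ell^2$. Hence $q(Z)v\in\ell^2$ for a nonzero polynomial $q$ of degree at most $r$, which we may take to be real. The function $x\mapsto q(2^x)$ has at most $r$ real zeros, counted with multiplicity. Lemma 2(i) gives $r^*\le r$.

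(ii) Put $\varphi_x(\omega)=\varsigma(x)^2|\omega|^{-2x-1}$ and $\varphi=\min_{x\in[a,b]}\varphi_x>0$. Take independent centered Gaussian processes $W,W^{(1)},W^{(2)},\dots$ that start at zero and have stationary increments, with spectral densities $\varphi$ for $W$ and $\varphi_{H_j}-\varphi$ for $W^{(j)}$. Then $Y^{(j)}=W+W^{(j)}$ is an fBm with exponent $H_j$. The unit increments of any two of these processes have correlation $\operatorname{Var}W_1>0$. ∎
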